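# Online Delay Minimization in Wireless Power Transfer Systems: Nearly Tight Deterministic Bounds for an Initially Empty Battery

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wireless powered transmitter that cannot charge and send simultaneously must choose its rate without knowing whether more packets will arrive. For a static Gaussian channel, a constant charging power $p$ and an initially empty battery, Shan, Luo, Wu and Shen gave an online algorithm whose completion time is within a factor 1.16 of the offline optimum. In the same model we give a 1.06-competitive algorithm, for every $p$ and every battery capacity. We also prove that no deterministic algorithm is 1.055-competitive at $p=1+e^2$, so the best deterministic guarantee valid for all $p$ lies in $[1.055,1.06]$. With a suitable parameter, our algorithm attains the optimal deterministic excess over ratio 1 to first order, both as $p\to0$ and as $p\to\infty$. When the initial energy is positive, the earlier algorithm has unbounded ratio. Ours is then 2-competitive for $p\ge1$ and attains the optimal deterministic order $p^{-1/3}$ as $p\to0$.**

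***Index Terms*—Wireless power transfer, delay minimization, online algorithm, competitive ratio, lower bound.**

## I. Introduction

Wireless power transfer (WPT) lets a small device refill its battery from a radio signal. When one antenna serves for both charging and sending, the two activities compete for time. A high rate clears the queue sooner, but it consumes energy that takes time to replace.

Shan *et al.* [1] studied how such a device can finish sending a sequence of packets as early as possible. They identified the *wOPT rate*, which minimizes the total charging and sending time per unit of data. They showed that always using this rate is 1.16-competitive if the battery starts empty. They gave no lower bound for online algorithms, and they examined positive initial energy by simulation only.

Doing better requires exceeding the wOPT rate, which raises two difficulties. First, the transmitter never knows which packet is the last, so energy spent on hurrying may be needed later. Second, it can be made to hurry many times, and the losses accumulate. We handle the first difficulty by fixing a departure curve whenever the queue becomes nonempty. We handle the second with a potential function that bounds the losses of all busy periods together.

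Our results concern a static Gaussian channel with unit noise and a constant charging power $p$. They hold for every battery capacity.

- For an initially empty battery, we give a 1.06-competitive algorithm for all $p$ (Theorem 1).
- In the same setting, no deterministic algorithm is 1.055-competitive at $p=1+e^2$ (Theorem 3).
- For arbitrary initial energy and $p\ge1$, the algorithm is 2-competitive (Theorem 2).
- We determine the asymptotics of the optimal deterministic ratio as $p\to0$ and $p\to\infty$, with and without initial energy (Theorem 4). Three of the four cases have the exact leading constant, and the fourth is tight up to a constant factor.

Section II reviews earlier work, and Section III states the problem. Section IV introduces the waste of a schedule, and Section V bounds the offline optimum. Section VI presents and analyzes the algorithm. Section VII gives the lower bounds, and Section VIII concludes.

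## II. Related Work

The closest work is [1], whose ratio 1.16 is, to our knowledge, the best previous guarantee for this problem. We take from it the model, the wOPT rate, the effective rate, and the device of trading stored energy for a shift of the time origin. The wOPT rate is analogous to the critical speed in speed scaling [2]. Describing schedules by cumulative curves follows Zafer and Modiano [3].

Online completion time has also been studied for energy harvesting transmitters. There, energy arrives unpredictably and harvesting does not block transmission. The optimal ratio is 2, as shown in the work of Vaze [4], Zheng *et al.* [5] and Rezaee *et al.* [6]. Those algorithms know the total amount of data. In our problem the energy supply is known and the amount of data is not.

In processor scheduling, Bunde [7] minimized makespan offline under an energy budget. He also pointed out the online conflict between finishing quickly and saving energy for later jobs, which our lower bounds exploit. Barcelo *et al.* [8] and Kumar *et al.* [9] studied offline scheduling with recharging. Our principle of securing a target ratio in case the input stops resembles the threat-based policies of El-Yaniv *et al.* [10].

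## III. Problem Formulation

### A. System Model

We use the model of [1], with data measured in nats. This changes no competitive ratio. An input $\sigma$ is a finite set of packets with positive sizes and distinct nonnegative arrival times. Its total size is $B$. No data may be sent before it arrives.

The transmitter alternates between charging and sending. Charging adds energy at rate $p>0$. Sending at rate $r>0$ consumes power $e^r-1$, and there is no peak power limit. The battery has capacity $E_b\in(0,\infty]$ and finite initial energy $E_0\in[0,E_b]$. Its level must stay nonnegative, and energy offered to a full battery *overflows*.

### B. Problem Formulation

The *delay* of a schedule is the time at which all data has been sent. We write $OPT$ for the offline minimum and $ALG$ for the delay of an online algorithm. An online algorithm knows $p$, $E_0$ and $E_b$, and learns of each packet on arrival.

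*Definition 1:* An online algorithm is *$\rho$-competitive* if $ALG\le\rho\,OPT$ on every input. The infimum of such $\rho$ over deterministic algorithms is $\rho^*=\rho^*(p,E_0,E_b)$.

Throughout, $\rho>1$ is a target ratio, $\varepsilon=\rho-1$, and $x^+=\max\{x,0\}$.

## IV. The Waste of a Schedule

The wOPT rate of [1], in nats, is the solution $s>0$ of $p=1+(s-1)e^s$. Put

$$c=e^s,\qquad a=p/c=s-1+e^{-s},\qquad g(x)=e^x-1-x.$$

Here $a<s$ is the effective rate of [1]. Note that $cs-p=c-1$ and

$$p+e^r-1=c\,[\,r+g(r-s)\,].$$

We define the *waste* $W$ as the integral of $g(r-s)$ over the sending time. Suppose an interval of length $\ell$ carries $z$ units of data with waste $W$. The last identity gives

$$\text{change in battery level}\ \le\ p\ell-c(z+W),\tag{1}$$

with equality if nothing overflows.

For $u>0$, let $m(u)\in(0,1)$ be the unique solution of $\ln m=m-1-u$. Then

$$m(a)=\frac1c,\qquad m'=-\frac{m}{1-m},\qquad m''=\frac{m}{(1-m)^3}.\tag{2}$$

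We also have $m(u)\le e^{-u}$, $\;m(u+x)\le m(u)e^{-x}$ for $x\ge0$, and $1-m(u)\sim\sqrt{2u}$ as $u\to0$. Finally, $me^r\ge1+r+\ln m$ gives

$$r\le u+m(u)(e^r-1)\qquad\text{for all } r.\tag{3}$$

## V. Bounds on the Offline Optimum

In this section, $t$ is the arrival time of any packet, and $b$ is the total size of the earlier packets.

*Lemma 1:* For every $u\ge a$,

$$B-b\le u\,(OPT-t)+m(u)\,(E_0+pt-cb).$$

*Proof:* Write $m=m(u)$, so $mc\le1$. In any schedule, consider the data sent plus $m$ times the battery level. By (3), this quantity grows at rate at most $u$ during sending. During charging it grows at rate at most $mp\le a\le u$.

Suppose $b'\le b$ units have been sent by time $t$. By (1), the quantity at time $t$ is at most $b'+m(E_0+pt-cb')$. This expression is nondecreasing in $b'$. At completion the quantity is at least $B$, and the claim follows. □

By (1), a schedule that finishes by $\rho\,OPT$ can waste at most $\rho a\,OPT+E_0/c-B$. The next lemma bounds this allowance from below. Define

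$$K=\rho a-p\,m(\rho a)=\varepsilon a+p\,[\,m(a)-m(\rho a)\,].$$

*Lemma 2:* We have

$$\rho a\,OPT+E_0/c-B\ \ge\ K\,(t-b/s)+[\,m(a)-m(\rho a)\,]E_0.$$

*Proof:* Let $m=m(\rho a)$. Lemma 1 gives $\rho a\,OPT-B\ge Kt-(1-mc)b-mE_0$. Taking $r=s$ in (3) gives $s\le\rho a+m(cs-p)$, that is, $1-mc\le K/s$. □

## VI. The Online Algorithm

### A. The Algorithm Design

A *round* begins when a packet arrives at an empty queue, and ends when the queue is next empty. Suppose a round begins at time $t$, after $b$ units have been sent. Put $E=E_0+pt-cb$, and define

$$H(R)=m(\rho R)E-\varepsilon Rt,\qquad d(\theta)=\inf_{R\ge s}\{R\theta+H(R)^+\}.\tag{4}$$

The curve $d$ is concave and increasing, with $d(0)=0$ and slope at least $s$. The algorithm sends $d(\theta)$ units in the first $\theta$ units of sending time of the round.

**Algorithm 1: Envelope($\rho$)**

Keep a running clock $t$ and a count $b$ of data sent, both initially 0. Charge while the queue is empty. When a round begins:

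1. If the battery is full, *reset* by setting $t=(E_b-E_0)/p$ and $b=0$.
2. Fix the curve $d$ by (4).
3. Send along $d$ until the queue is empty. If the battery runs out first, *pause*: charge until the battery is full or can send the present queue along the rest of $d$, and then resume.

The rate $d'(\theta)$ is the minimizer in (4), and it is explicit. If $H(s)\le0$, it equals $s$. Otherwise $H$ is decreasing and strictly convex. Let $R_0$ be its root, with $R_0=\infty$ if $t=0$. The rate is $R_0$ for $\theta\le\varepsilon t$. After that it is

$$\frac1\rho\Big[\ln\Big(1+\frac E\tau\Big)-\frac{E}{E+\tau}\Big],\qquad \tau=\frac{\theta-\varepsilon t}{\rho},$$

clipped to $[s,R_0]$. When $R_0=\infty$, the power is $O(\theta^{-1/\rho})$ near 0, so the energy used is still finite. There are finitely many pauses, because each one either fills the battery or covers all packets present.

### B. Competitive Analysis

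We first remove the effect of the capacity. Call an input *regular* if, in the run of Envelope, nothing overflows before completion and no reset changes $t$ or $b$.

*Lemma 3:* If $ALG\le\rho\,OPT$ on all regular inputs, then Envelope($\rho$) is $\rho$-competitive.

*Proof:* Overflow occurs only while the queue is empty, and it causes a reset at the next arrival. So an input without resets is regular.

Otherwise, let the last reset occur at real time $t^*$, and put $\Delta=t^*-(E_b-E_0)/p$. The battery is full at $t^*$, so $\Delta\ge0$. Form $\sigma'$ by keeping the packets that arrive from $t^*$ on and moving them earlier by $\Delta$. On $\sigma'$ the battery becomes full exactly at the first arrival. Hence $\sigma'$ is regular and $ALG(\sigma)=\Delta+ALG(\sigma')$.

Starting from this full battery, one can copy what any schedule for $\sigma$ does with the retained packets. Thus $OPT(\sigma')\le OPT(\sigma)-\Delta$, and $ALG(\sigma)\le\Delta+\rho(OPT(\sigma)-\Delta)\le\rho\,OPT(\sigma)$. □

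In the rest of this section the input is regular, and $W$ is the total waste of Envelope.

*Lemma 4:* If $W\le\rho a\,OPT+E_0/c-B$, then $ALG\le\rho\,OPT$.

*Proof:* Suppose the last round contains a pause. Its last pause acquires no more energy than is subsequently used, so the battery ends empty. By (1), $a\,ALG=B+W-E_0/c\le\rho a\,OPT$.

Now suppose the last round has no pause, and let it begin with values $(t,b)$. For every $R\ge s$, Lemma 1 with $u=\rho R$ gives $B-b\le R(\rho\,OPT-t)+H(R)$. Hence $B-b\le d(\rho\,OPT-t)$, and the round ends by time $\rho\,OPT$. □

It remains to bound $W$. Let round $j$ begin with values $t_j,b_j,E_j$, use the functions $H_j,d_j$, and send $z_j$ units. Put

$$I=\max_j\,(t_j-b_j/s)\ge0.$$

By Lemmas 2 and 4, it suffices to show

$$W\le KI+[\,m(a)-m(\rho a)\,]E_0.\tag{5}$$

Our main bound treats each rate level $R\ge s$ separately. Let $\varphi(y)=y\,m(\rho R/y)$ for $y>0$, and $\varphi(y)=0$ otherwise. Starting from $y_1=1$, define

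$$\delta_n=p\varphi(y_n)-\varepsilon R,\qquad \alpha_n=\frac{(c-1)\varphi(y_n)+\varepsilon R}{s},\qquad y_{n+1}=y_n-\alpha_n.\tag{6}$$

Let $N+1$ be the first index with $\delta_{N+1}\le0$. It exists because $\alpha_n\ge\varepsilon$. Put $S(R)=\sum_{n=1}^N\delta_n$.

*Lemma 5:* If $E_0=0$ and

$$\int_s^\infty e^{R-s}S(R)\,dR\le K,\tag{7}$$

then Envelope($\rho$) is $\rho$-competitive.

*Proof:* Let $\Lambda_j(R)$ be the integral of $(r-R)^+$ over round $j$. For $r\ge s$ we have $g(r-s)=\int_s^\infty e^{R-s}(r-R)^+dR$. Therefore

$$W=\int_s^\infty e^{R-s}\sum_j\Lambda_j(R)\,dR.$$

To obtain (5), it suffices to prove $\sum_j\Lambda_j(R)\le I\,S(R)$ for each fixed $R$.

By concavity, $\Lambda_j=d_j(\theta)-R\theta$ for some $\theta$ with $d_j(\theta)\le z_j$. For $0<y\le1$, evaluating (4) at $R/y$ gives $y\,d_j(\theta)-R\theta\le yH_j(R/y)^+$. Hence

$$\Lambda_j\le(1-y)z_j+\big(\varphi(y)E_j-\varepsilon Rt_j\big)^+.\tag{8}$$

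This also holds for $y\le0$, because $\Lambda_j\le z_j$.

At $y=y_n$, the last expression in parentheses equals $\delta_nt_j-c\varphi(y_n)b_j$. It is nonpositive for $n=N+1$. For $n\le N$, the bound $t_j\le I+b_j/s$ shows that it is at most $\delta_nI-\alpha_nb_j$.

Now define the potential

$$V(b)=\max_{0\le n\le N}V_n(b),\qquad V_n(b)=\sum_{i=1}^n(\delta_iI-\alpha_ib).$$

The function $V_n$ has slope $-(1-y_{n+1})$. Applying (8) with $y=y_{n+1}$ gives

$$\Lambda_j+V_n(b_j+z_j)\le\begin{cases}\max\{V_n(b_j),V_{n+1}(b_j)\},&n<N,\\ V_N(b_j),&n=N.\end{cases}$$

Thus $\Lambda_j\le V(b_j)-V(b_j+z_j)$. Summing over the rounds and using $V\ge0$ gives $\sum_j\Lambda_j\le V(0)=I\,S(R)$. □

Condition (7) no longer involves the input. Verifying it gives our main result.

*Theorem 1:* If $E_0=0$, then Envelope(1.06) is 1.06-competitive for every $p>0$ and every $E_b$.

*Proof:* See Appendix A. □

A coarser bound also covers positive initial energy.

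*Lemma 6:* For any $E_0$, Envelope($\rho$) is $\rho$-competitive if

$$\rho\int_s^{\bar R}(e^{R-s}-1)\,m(\rho R)\Big[\frac1{1-m(\rho R)}+\frac1{\varepsilon R}\Big]dR\le m(a)-m(\rho a)\tag{9}$$

holds with $\bar R=\infty$. If $E_0=0$, one may instead use any $\bar R\ge s$ with $p\,m(\rho\bar R)\le\varepsilon\bar R$.

*Proof:* Put $\bar E=E_0+pI$. Since $p/s<c$, every $E_j$ is at most $\bar E$. Fix $R\ge s$ and write $m=m(\rho R)$.

The rate in round $j$ exceeds $R$ at sending time $\theta$ only if $H_j(R)>0$ and $\theta<-H_j'(R)$. These conditions say

$$t_j<\frac{mE_j}{\varepsilon R},\qquad \theta<\varepsilon t_j+\frac{\rho mE_j}{1-m}.$$

The total sending time up to that moment is at most $t_j+\theta$. So the total time spent above rate $R$ is at most $\rho m\bar E\,[\frac1{1-m}+\frac1{\varepsilon R}]$. If $E_0=0$ and $R\ge\bar R$, this time is zero, because $H_j(R)\le(pm-\varepsilon R)t_j\le0$.

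Integrating against $g'(R-s)=e^{R-s}-1$ and using (9) gives $W\le[m(a)-m(\rho a)]\bar E$. This implies (5). □

*Theorem 2:* If $p\ge1$, then Envelope(2) is 2-competitive for all $E_0$ and $E_b$.

*Proof:* Here $s\ge1$ and $a\ge1/e$. Use $m(2R)\le m(2s)e^{-2(R-s)}$. After multiplication by $c$, the left side of (9) is at most

$$e^sm(2s)\Big[\frac1{1-m(2s)}+\frac1s\Big].$$

This decreases in $s$, and it is below 0.3 at $s=1$ because $m(2)<0.053$. The right side of (9), multiplied by $c$, is at least $1-e^{-a}>0.3$. □

By comparison, sending at rate $s$ has unbounded ratio whenever $E_0>0$. Indeed, a single packet at time 0 can be sent at a rate that tends to infinity as its size tends to zero.

## VII. Lower Bounds

The adversary releases several packets, each of which might be the last. It then releases one more, which uses up the energy that an unhurried transmitter would have kept.

Choose $v\ge s$ and $t_1\ge0$ with $\bar E=E_0+pt_1\in(0,E_b]$. The *reference schedule* charges until $t_1$. It then sends at rate $v$ until its battery is empty, at time $T=t_1+\bar E/(e^v-1)$. Given rates $r_1,\dots,r_k>v$, define

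$$E_j=(e^v-1)(T-t_j),\qquad \tau_j=\frac{E_j}{e^{r_j}-1},\qquad B_j=r_j\tau_j,$$

$$t_{j+1}=t_j+\frac{B_j}{v},\qquad \theta_j=\rho\tau_j+\varepsilon t_j,\qquad R_j=\frac{B_j}{\theta_j}.$$

Since $r/(e^r-1)$ is decreasing, every $t_j$ is less than $T$.

*Lemma 7:* Suppose $R_j>v$ for all $j\le k$. If a deterministic $\rho$-competitive algorithm exists, then

$$\sum_{j=1}^k\theta_j\,g(R_j-s)\le\varepsilon aT+(T-t_1)\,g(v-s).\tag{10}$$

*Proof:* Release $B_j$ at time $t_j$ for $j\le k$, and release $v(T-t_{k+1})$ at time $t_{k+1}$.

If the input stopped after packet $j$, one could follow the reference schedule until $t_j$ and then send at rate $r_j$. This finishes at $t_j+\tau_j$. On that input the algorithm must therefore finish by $\rho(t_j+\tau_j)=t_j+\theta_j$. This time precedes $t_{j+1}$, so the algorithm does the same on the full input. Jensen's inequality for the convex function $r\mapsto g((r-s)^+)$ shows that it wastes at least $\theta_jg(R_j-s)$ during $[t_j,t_j+\theta_j]$.

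The reference schedule serves the full input, and (1) gives $B+(T-t_1)g(v-s)=aT+E_0/c$. The algorithm finishes by $\rho T$, so (1) also gives $B+W\le\rho aT+E_0/c$. Subtracting proves (10). □

If $E_0=0$ or $t_1=0$, both sides of (10) are proportional to $\bar E$. In these cases we may normalize $\bar E$ freely, whatever the capacity.

*Theorem 3:* If $E_0=0$ and $p=1+e^2$, then no deterministic algorithm is 1.055-competitive, for any $E_b$.

*Proof:* Here $s=2$. Take $\rho=1.055$, $v=2$, $t_1=1$ and $k=2$. Then $T\approx2.3130$, and the construction gives the following values, to four decimals.

| $j$ | $r_j$ | $t_j$ | $\tau_j$ | $\theta_j$ | $R_j$ | $\theta_jg(R_j-2)$ |
|---|---|---|---|---|---|---|
| 1 | 3.75 | 1 | 0.2020 | 0.2682 | 2.8255 | 0.1227 |
| 2 | 3.30 | 1.3788 | 0.2286 | 0.3170 | 2.3796 | 0.0260 |

The left side of (10) exceeds 0.148, while the right side is below 0.145. □

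The same construction matches Envelope at both ends of the power range.

*Theorem 4:* Uniformly in $E_b$ and $E_0$, the optimal deterministic ratio $\rho^*$ behaves as follows.

| | $p\to0$ | $p\to\infty$ |
|---|---|---|
| $E_0=0$ | $1+(1+o(1))\sqrt{p/8}$ | $1+(1+o(1))\dfrac{\ln\ln\ln p}{\ln p}$ |
| $E_0>0$ | $\Theta(p^{-1/3})$ | $1+(1+o(1))\dfrac{\ln\ln p}{\ln p}$ |

Envelope attains each entry with a suitable $\rho$.

*Proof:* See Appendix B. □

## VIII. Conclusions

For an initially empty battery, we lowered the competitive ratio from 1.16 to 1.06. No deterministic guarantee valid for all charging powers can be below 1.055. The same algorithm handles positive initial energy and is asymptotically optimal in the senses stated in Theorem 4. The exact constant in $[1.055,1.06]$ remains open, as does the benefit of randomization.

## Appendix

### A. Proof of Theorem 1

Fix $\varepsilon=0.06$. We verify (7) for every $s>0$. Put

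$$h=\frac{p}{c-1}=\frac{s}{1-e^{-s}}-1.$$

Then $h(0)=0$, $h'(0)=1/2$ and $h\le s$. With $x=s/2$ we have $h''=(x\coth x-1)/(2\sinh^2x)\in[0,1/6]$. In particular, $s/2\le h\le s(6+s)/12$.

**Step 1: The terms of $S(R)$ decay quickly.** Let $q_n=p\varphi(y_n)/(\varepsilon R)$. Then

$$\delta_n=\varepsilon R(q_n-1),\qquad \alpha_n=\frac{\varepsilon R}{s}\Big(1+\frac{q_n}h\Big).$$

Fix $n<N$, and write $q=q_n>1$ and $\alpha=\varepsilon(1+q/h)\le\alpha_n$. We have $0<y_{n+1}<y_n\le1$ and $m(u+x)\le m(u)e^{-x}$. Hence

$$\ln\frac{q}{q_{n+1}}\ge\ln\frac{y_n}{y_{n+1}}+\rho R\Big(\frac1{y_{n+1}}-\frac1{y_n}\Big)\ge-\ln(1-\alpha)+\frac{\rho s\alpha}{1-\alpha}.$$

Tangents at $\alpha=1/8$ give $-\ln(1-\alpha)\ge8\alpha/7-0.0094$ and $\alpha/(1-\alpha)\ge(64\alpha-1)/49$. Therefore

$$\ln\frac q{q_{n+1}}\ge0.059+0.061s+q\,\frac{0.996s+0.822}{s(6+s)}\ge0.059+0.061s+\frac{q}{1.5(s+1.8)}.$$

The last step holds because $0.494s^2-2.0778s+2.2194$ has negative discriminant. By the AM–GM inequality, the last expression is at least $2\sqrt{0.061q/1.5}-0.0508\ge0.4\sqrt q-0.05$. Thus

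$$q_{n+1}\le q\,e^{0.05-0.4\sqrt q}.$$

The right side is increasing and concave on $[0,25]$, and decreasing afterwards. Its tangents at $25/16$ and at $4$ give

$$q_{n+1}\le0.48q+0.25,\qquad q_{n+1}\le0.29q+0.76.\tag{11}$$

Let $\Psi(x)=(x-1)^++(0.48x-0.75)^+$. We claim that $\Psi(q_{n+1})\le0.48q-0.75$. If $q_{n+1}\le25/16$, this is the first bound in (11). Otherwise that bound forces $q>2.7$, and the second bound gives

$$\Psi(q_{n+1})\le1.48(0.29q+0.76)-1.75\le0.48q-0.75.$$

So $q_n-1+\Psi(q_{n+1})\le\Psi(q_n)$. Backward induction yields $S(R)\le\varepsilon R\,\Psi(q_1)$.

**Step 2: Reduction to one variable.** Put $J(s)=p\,m(\rho s)/\varepsilon$. For $R=s+x$ we have $e^xRq_1\le J(s)e^{-\varepsilon x}$. So the left side of (7) is at most $\varepsilon G(J(s),s)$, where

$$G(J,s)=F(J,s)+0.75F(0.64J,s),\qquad F(J,s)=\int_0^\infty\big(Je^{-\varepsilon x}-(s+x)e^x\big)^+dx.$$

Both functions are nondecreasing in $J$ and jointly convex in $(J,s)$. If $J\le s$, then $F=0$. Otherwise

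$$F=J\,\frac{1-e^{-\varepsilon X}}{\varepsilon}-(s-1+X)e^X+s-1,\quad\text{where }(s+X)e^{\rho X}=J.\tag{12}$$

Since $m''$ is decreasing, Taylor's formula at $a$ and (2) give

$$K/\varepsilon\ge\kappa(s):=sh-0.03h^3.$$

It remains to prove $G(J(s),s)\le K/\varepsilon$. Write $J=aw/\varepsilon$, where

$$w(s)=c\,m(\rho s)=\exp\big(m(\rho s)-1-\varepsilon s\big).$$

The function $w$ is decreasing, convex and less than 1. It satisfies $w(0.25)<0.561$ and $w(0.5)<0.48$. Also, $a/s$ is increasing and at most $s/2$.

**Step 3: The range $s\le0.5$.** Here $\kappa\ge0.485s^2$. If $s\le0.12$, then $J\le s$ and $G=0$.

For $s\le0.25$ we have $a/s<0.12$. For $0.25\le s\le0.5$ we have $aw/s<0.2131\cdot0.561<0.12$. So $J\le2s$ throughout this range.

Since $(s+x)e^x\ge s+(1+s)x$, we have $F\le((J-s)^+)^2/(2(1+s))$. For $s\ge0.12$ this gives

$$G\le\frac{1+0.75\cdot0.28^2}{2.24}\,s^2<0.48s^2.$$

**Step 4: The range $s\ge4.5$.** Here $a/s\le e^{-0.98/s}$ and $w\le e^{-0.996-0.06s}$. By AM–GM, $J/s\le e^{-1.48}/0.06<3.8$.

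For $Q\ge1$ we have $F(Qs,s)\le s\int_0^\infty(Q-e^x)^+dx=s(Q\ln Q-Q+1)$. Hence $G<2.83s$. On the other hand,

$$K/\varepsilon\ge a(\rho-e^{-\varepsilon a})/\varepsilon\ge\tfrac79s\,(1.06-e^{-0.21})/0.06>3.2s.$$

**Step 5: The range $0.5\le s\le4.5$.** We use convexity to reduce the claim to twelve points. Write $m=m(\rho s)=we^{-s}$. We have $a'=1-e^{-s}\le1-m$ and $w'=-w(\varepsilon+\rho m/(1-m))$. Therefore

$$\varepsilon J''\ge a''w+2a'w'\ge w\big[(1-2\rho w)e^{-s}-2\varepsilon(1-e^{-s})\big]\ge-0.12w\ge-\varepsilon.$$

Also, $h^3$ is convex, so $\kappa''\le2h'+sh''\le1+s/2$.

Consider an interval of length $\ell$ with right endpoint $s_+$. On it, $J$ exceeds its chord by at most $\ell^2/8$. Likewise, $\kappa$ falls below its chord by at most $(1+s_+/2)\ell^2/8$.

In Table I, $\bar J$ and $\underline\kappa$ include these corrections for both adjacent intervals. They are rounded up and down, respectively. The column $G(\bar J,s)$ is computed from (12) and rounded up.

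**TABLE I. Values at the interpolation nodes**

| $s$ | $J(s)$ | $\kappa(s)$ | $\bar J$ | $G(\bar J,s)$ | $\underline\kappa$ |
|---|---|---|---|---|---|
| 0.50 | 0.846 | 0.135 | 0.86 | 0.04 | 0.12 |
| 0.75 | 1.598 | 0.314 | 1.61 | 0.19 | 0.30 |
| 1.00 | 2.462 | 0.576 | 2.48 | 0.46 | 0.56 |
| 1.25 | 3.403 | 0.927 | 3.42 | 0.84 | 0.91 |
| 1.50 | 4.396 | 1.372 | 4.41 | 1.32 | 1.35 |
| 1.75 | 5.421 | 1.915 | 5.43 | 1.87 | 1.89 |
| 2.00 | 6.466 | 2.558 | 6.48 | 2.49 | 2.54 |
| 2.25 | 7.520 | 3.305 | 7.53 | 3.14 | 3.28 |
| 2.50 | 8.575 | 4.155 | 8.61 | 3.84 | 4.07 |
| 3.00 | 10.662 | 6.170 | 10.70 | 5.23 | 6.08 |
| 3.50 | 12.690 | 8.599 | 12.82 | 6.71 | 8.19 |
| 4.50 | 16.486 | 14.635 | 16.62 | 9.17 | 14.22 |

Extend $\bar J$ and $\underline\kappa$ linearly between the nodes. Then $J\le\bar J$ and $\underline\kappa\le\kappa$ on the whole range. The function $G(\bar J(s),s)-\underline\kappa(s)$ is convex on each interval and negative at every node. Hence $G(J(s),s)\le\kappa(s)$ on $[0.5,4.5]$.

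This proves (7) for all $s$, and Lemma 5 completes the proof. □

### B. Proof of Theorem 4

We have $s\sim\sqrt{2p}$ and $a\sim s^2/2$ as $p\to0$. We have $s\sim a\sim\ln p$ as $p\to\infty$. Below, $\lambda>0$ is a fixed constant.

**Case 1: $p\to0$ and $E_0=0$.** Put $\varepsilon=\lambda s$.

Let $1/4<\lambda<1/2$. Since $H(R)\le(p-\varepsilon R)t$, Envelope never exceeds the rate $\bar R=p/\varepsilon\sim s/(2\lambda)$. The waste per unit of data, $g(r-s)/r$, increases for $r\ge s$. So it is at most

$$g(\bar R-s)/\bar R\sim\varepsilon\Big(\frac1{2\lambda}-1\Big)^2,$$

which is below $\varepsilon$ for small $s$. By (1), $B\le a\,OPT$. Thus $B+W\le\rho a\,OPT$ on regular inputs, and Lemmas 3 and 4 apply.

Let $\lambda<1/4$. Use Lemma 7 with $t_1=1$, $v=s$, $k=1$ and $r_1=\sqrt s$. Then $\theta_1\sim\lambda s$, $R_1\sim s/(2\lambda)$ and $T\to1$. The ratio of the left side of (10) to the right side tends to $(\frac1{2\lambda}-1)^2>1$. Hence $\rho^*-1\sim s/4$.

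**Case 2: $p\to0$ and $E_0>0$.** Put $\rho=\lambda s^{-2/3}$.

Substitute $u=\rho R$ in (9). For $\rho\ge2$, the left side is at most

$$\frac1\rho\int_0^\infty ue^{u/2}m(u)\Big[\frac1{1-m(u)}+\frac2u\Big]du=O(1/\rho).$$

The right side is asymptotic to $\sqrt{2\rho a}\sim s\sqrt\rho=\lambda^{3/2}/\rho$. So (9) holds for a sufficiently large constant $\lambda$.

For the lower bound, let $\lambda<1$. Take $t_1=0$, $\bar E=1$, $k=1$, $r_1=1$ and $v=s\sqrt\rho$. Then $R_1=1/\rho>v$ and $T\sim1/v$. The left side of (10) is asymptotic to $1/(2(e-1)\rho)$. The right side is asymptotic to $v=\lambda^{3/2}/\rho$. So (10) fails for small $\lambda$, and $\rho^*=\Theta(s^{-2/3})$.

**Case 3: $p\to\infty$.** Put $\varepsilon=\eta/s$. Let $M=\ln s$ if $E_0=0$, and let $M=s/\ln s$ otherwise. We show that the threshold is $\eta\sim\ln M$, which gives both remaining entries.

*Upper bounds.* Suppose $\eta\to\infty$ and $\eta=o(s)$. The right side of (9) is $(1-o(1))/c$. Since $m(\rho R)\le e^{-\rho R}$, the left side is at most

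$$(1+o(1))\,e^{-\eta}\min\{\bar R-s,\ s/\eta\}/c.$$

For arbitrary $E_0$, the choice $\eta=\ln s$ suffices. For $E_0=0$ we may take $\bar R=s+\ln s$, because $p\,m(\rho\bar R)\le1\le\varepsilon\bar R$. Then $\eta=\ln\ln s+1$ suffices.

*Lower bounds.* Let $\eta=\lambda\ln M$ with $\lambda<1$, and let $s$ be large. Use Lemma 7 with $v=s$, and put $L=\bar E/c$.

If $E_0=0$, then $t_1=L/a\sim Le^{-M}$. If $E_0>0$, take $t_1=0$ and $r_1=s+M$. Then $R_1=r_1/\rho>s$ and $t_2\sim Le^{-M}$.

From this arrival near $Le^{-M}$ onward, choose $r_j$ so that $\tau_j=\eta t_j$. Continue while $t_j\le Le^{-2\eta}$. For these packets $E_j\ge\bar E/2$, and $x_j=r_j-s$ satisfies $e^{x_j}=1/c+E_j/(c\eta t_j)$. Hence

$$2\eta-\ln(2\eta)\le x_j\le M.$$

Since $(\eta+1)M\le s$, we obtain

$$R_j-s=\frac{s+x_j}{1+(\eta+1)/s}-s\ge x_j-\eta-2\to\infty.$$

Each of these packets therefore contributes at least

$$\tfrac12\tau_je^{x_j-\eta-2}\ge\tfrac14Le^{-\eta-2}$$

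to the left side of (10). Since $t_{j+1}\le(1+2\eta)t_j$, there are at least $(M-2\eta-1)/\ln(1+2\eta)$ of them.

The right side of (10) is at most $2\eta L$, because $T\le2L$. So (10) would give $M=O(\eta e^\eta\ln\eta)$. This is false, because $e^\eta=M^\lambda$ with $\lambda<1$. □
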